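\documentclass[10pt]{article}
\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[bookmarks]{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\numberwithin{equation}{section}

\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\JS}{\operatorname{JS}}
\newcommand{\bJS}{\overline{\operatorname{JS}}}
\newcommand{\SC}{n^{\star}}
\newcommand{\dd}{\,\mathrm{d}}

\title{The Exact Order between Petz and Hockey-Stick Divergences\\ and the Sample Complexity of Quantum Hypothesis Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quantum hypothesis testing gives rise to two families of $f$-divergences. The hockey-stick family averages the optimal single-copy error probabilities, while the Petz family governs many copies. We determine all functions $f$ for which the two are ordered: the hockey-stick $f$-divergence is always the smaller one if and only if $x^2f''(x)$ is convex, and always the larger one if and only if $x^2f''(x)$ is concave. This follows from an exact formula for their difference with a non-negative kernel. It implies that relative entropies are the only divergences common to both families. We further show that the hockey-stick R\'enyi divergence lies between the Petz and log-Euclidean ones, which places an average of Helstrom error probabilities between the two sides of the Golden--Thompson inequality. As an application, the Holevo information of one copy determines the sample complexity $\SC$ of state discrimination up to a factor of order $\log\SC$, uniformly in the prior. This logarithm cannot be removed.
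\end{abstract}

\section{Introduction}

Suppose that a quantum system is prepared in the state $\rho$ with probability $p$ and in the state $\sigma$ otherwise. The best measurement identifies the state incorrectly with probability
\begin{align}\label{eq:pe}
p_e(\rho,\sigma,p)=p-pE_{\frac{1-p}{p}}(\rho\|\sigma),\qquad E_\gamma(\rho\|\sigma):=\tr(\rho-\gamma\sigma)_+ .
\end{align}
The sample complexity $\SC(\rho,\sigma,p,\delta)$ is the least $n$ with $p_e(\rho^{\otimes n},\sigma^{\otimes n},p)\le\delta$. For probability distributions, Pensia, Jog and Loh~\cite{PJL} showed that a single $f$-divergence determines it up to constants. When $\delta=p/4$, one can take either the Jensen--Shannon divergence $\JS_p$ or a Hellinger divergence whose order depends on $p$.

For quantum states there are two natural candidates for each $f$-divergence. Hirche and Tomamichel~\cite{HT} define $D_f$ by integrating the hockey-stick divergences $E_\gamma$ against $f''$. Thus $D_f$ depends only on the single-copy error probabilities~\eqref{eq:pe}. Petz~\cite{Petz} defines $\overline D_f$ through the relative modular operator. Equivalently, $\overline D_f$ is the classical $f$-divergence of the Nussbaum--Szko{\l}a distributions, which govern the error for many copies~\cite{NS,ACM,ANSV,CL}.

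Both families appear in the work of Cheng, Hirche and Rouz\'e~\cite{CHR} on locally private hypothesis testing. Their lower bound on $\SC(\rho,\sigma,p,p/4)$ involves the hockey-stick Hellinger divergence $H_\alpha$, and their upper bound the Petz version $\overline H_\alpha$. They ask for the precise relation between the two. Since then, Beigi, Hirche and Tomamichel~\cite{BHT} proved $\overline H_\alpha\le H_\alpha$ for $\alpha<1$. For $\alpha>1$, Liu, Hirche and Cheng~\cite{LHC} bounded $H_\alpha$ by the sandwiched version, which gives $H_\alpha\le\overline H_\alpha$. For the relative entropy the two families agree, by Frenkel's formula~\cite{Frenkel}. For $E_\gamma$ itself they are incomparable, as shown by Hiai, Mosonyi and Tomamichel~\cite[Appendix H]{HMT}. All four possible behaviours therefore occur.

Our main result, Theorem~\ref{thm:main}, decides between them for every twice continuously differentiable $f$:
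\begin{align}
D_f(\rho\|\sigma)\le\overline D_f(\rho\|\sigma)\quad\forall\rho,\sigma
&\quad\Longleftrightarrow\quad x^2f''(x)\ \text{is convex},\label{eq:intro1}\\
D_f(\rho\|\sigma)\ge\overline D_f(\rho\|\sigma)\quad\forall\rho,\sigma
&\quad\Longleftrightarrow\quad x^2f''(x)\ \text{is concave}.\label{eq:intro2}
\end{align}
These are conditions of ordinary convexity, and neither operator convexity nor analyticity plays a role. They come from the identity
\begin{align}\label{eq:intro3}
\overline D_f(\rho\|\sigma)-D_f(\rho\|\sigma)=\int_0^\infty K_{\rho,\sigma}(x)\,\big(x^2f''(x)\big)''\dd x,
\end{align}
in which the kernel $K_{\rho,\sigma}$ is explicit, non-negative and independent of $f$. It vanishes identically exactly when the states commute.

We then bound the hockey-stick R\'enyi divergence from the other side. With $Q_\alpha:=1+(\alpha-1)H_\alpha$, Theorem~\ref{thm:renyi} gives
\begin{align}\label{eq:intro4}
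\tr e^{\alpha\log\rho+(1-\alpha)\log\sigma}\le Q_\alpha(\rho\|\sigma)\le\tr\rho^\alpha\sigma^{1-\alpha},\qquad\alpha>0 .
\end{align}
The first inequality is the new one. The outer terms form the Golden--Thompson inequality, and for $\alpha<1$ the middle term is a weighted integral of $p_e(\rho,\sigma,p)$ over the prior.

Finally, we return to the sample complexity $\SC=\SC(\rho,\sigma,p,p/4)$. Here $\JS_p$ is the Holevo information of one copy, and $\bJS_p$ is its Petz counterpart. Theorem~\ref{thm:SC} states that, for $p\le\frac12$,
\begin{align}\label{eq:intro5}
\frac13\,\frac{p\log p^{-1}}{\bJS_p}\le\SC\le10\,\frac{p\log p^{-1}}{\bJS_p},
\qquad
\bJS_p\le\JS_p\le53\,\bJS_p\log(1+\SC).
\end{align}
The first pair of bounds is a short consequence of known tools, and related bounds appear in~\cite{CHR,Invitation}. The second pair shows that the converse of~\cite{CHR} in terms of $\JS_p$ is tight up to $\log(1+\SC)$. At equal priors this loss does occur, and no bound based on single-copy error probabilities alone can avoid it.

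The main step is the positivity of the kernel in~\eqref{eq:intro3}. We use Frenkel's formula to show that a certain difference of divergences is symmetric in its two arguments. We then cut off both spectra at a common level and let that level rise. The difference increases when the top of the second spectrum rises, and by symmetry also when the top of the first one does.

\textit{Note:} A related fourth-order condition appears in two recent works. Hein\"avaara~\cite{Heinavaara} showed that $\varphi^{(4)}\ge0$ characterizes the functions $\varphi$ that order free and classical convolutions. Kumar and Meka~\cite[Theorem 9]{KM} proved that $\tr\varphi(X+Y)\le\sum_{i,j}W_{ij}\varphi(x_i+y_j)$ whenever $\varphi''$ is convex, where $x_i,y_j$ are the eigenvalues and $W_{ij}$ the squared eigenvector overlaps of the Hermitian matrices $X,Y$. For $\varphi(x)=x\log x$ their inequality gives $\bJS_p\le\JS_p$. By mixing over $p$, it gives the inequality in~\eqref{eq:intro2} when $x^2f''(x)$ is positive and operator monotone. Our theorem covers all convex and concave functions, and contains their inequality as a limit (Section~\ref{sec:consequences}).

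\section{Preliminaries}

\subsection{Notations}

All Hilbert spaces have finite dimension, $I$ is the identity, logarithms are natural, and $h$ is the binary entropy. For Hermitian $X,Y$, the symbol $\{X>Y\}$ is the projection onto the strictly positive part of $X-Y$. We use two standard facts about the positive part. First, $\tr X_+=\max_{0\le T\le I}\tr XT$. Second, the map $X\mapsto\tr X_+$ is Lipschitz, and is differentiable at every invertible $X$ with gradient $\{X>0\}$.

Given positive semidefinite matrices $A,B$, we fix orthonormal eigenbases and write
\begin{align}
A=\sum_ia_i|u_i\rangle\langle u_i|,\qquad B=\sum_jb_j|v_j\rangle\langle v_j|,\qquad W_{ij}:=|\langle u_i|v_j\rangle|^2 .
\end{align}
The same letters are used for a pair of states $\rho,\sigma$. Sums of the form $\sum_{i,j}W_{ij}\phi(a_i,b_j)$ do not depend on the choice of bases.

\subsection{Divergences and distance measures}

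The Nussbaum--Szko{\l}a distributions of $\rho,\sigma$ are $P(i,j)=a_iW_{ij}$ and $Q(i,j)=b_jW_{ij}$. Those of $\rho^{\otimes n},\sigma^{\otimes n}$ are $P^{\otimes n},Q^{\otimes n}$. For $\gamma>0$ and matrices that need not be normalized, we set
\begin{align}
E_\gamma(A\|B):=\tr(A-\gamma B)_+,\qquad \overline E_\gamma(A\|B):=\sum_{i,j}W_{ij}(a_i-\gamma b_j)_+ .
\end{align}
Exchanging the arguments gives
\begin{align}\label{eq:swap}
E_\gamma(B\|A)=\gamma E_{1/\gamma}(A\|B)+\tr(B-\gamma A),
\end{align}
and the same holds for $\overline E$.

Throughout, $f:(0,\infty)\to\mathbb R$ is twice continuously differentiable with $f(1)=0$. The hockey-stick $f$-divergence of two states is~\cite{HT}
\begin{align}\label{eq:Df}
D_f(\rho\|\sigma):=\int_1^\infty\Big(f''(\gamma)E_\gamma(\rho\|\sigma)+\gamma^{-3}f''(\gamma^{-1})E_\gamma(\sigma\|\rho)\Big)\dd\gamma .
\end{align}
It is finite for full-rank states. For convex $f$ it is defined for all states, takes values in $[0,\infty]$ and satisfies data processing. For probability distributions it is the usual $f$-divergence~\cite{SV}. The Petz $f$-divergence is
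\begin{align}
\overline D_f(\rho\|\sigma):=D_f(P\|Q)=\sum_{i,j}W_{ij}\,b_jf(a_i/b_j),
\end{align}
with the usual conventions at zero. It is therefore given by~\eqref{eq:Df} with $\overline E$ in place of $E$.

The Hellinger divergences $H_\alpha$ and $\overline H_\alpha$ correspond to $f(x)=\frac{x^\alpha-1}{\alpha-1}$. We put
\begin{align}
Q_\alpha:=1+(\alpha-1)H_\alpha,\qquad \overline Q_\alpha(\rho\|\sigma):=1+(\alpha-1)\overline H_\alpha(\rho\|\sigma)=\tr\rho^\alpha\sigma^{1-\alpha}.
\end{align}
The Jensen--Shannon divergences $\JS_p$ and $\bJS_p$ correspond to
\begin{align}\label{eq:JSgen}
f''(x)=\frac{p(1-p)}{x(1-p+px)} .
\end{align}
The first equals the Holevo information $pD(\rho\|\omega)+(1-p)D(\sigma\|\omega)$, where $\omega=p\rho+(1-p)\sigma$ and $D(A\|B):=\tr A(\log A-\log B)$, see~\cite{HT,CHR}. The second is the mutual information between the hypothesis and one sample from $P$ or $Q$.

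Our main external tool is Frenkel's formula~\cite{Frenkel}. After a change of variables it states that, for positive definite $A,B$,
\begin{align}\label{eq:frenkel}
D(A\|B)-\tr(A-B)=\int_1^\infty\Big(\frac1\gamma E_\gamma(A\|B)+\frac1{\gamma^2}E_\gamma(B\|A)\Big)\dd\gamma .
\end{align}
The left side equals $\sum_{i,j}W_{ij}\big(a_i\log(a_i/b_j)-a_i+b_j\big)$. Applying the scalar case term by term shows that~\eqref{eq:frenkel} also holds with $\overline E$ in place of $E$. We will also use the following formula of~\cite{HT} for full-rank states:
\begin{align}\label{eq:chi2}
H_2(\rho\|\sigma)=\int_0^\infty\tr\Big[\big((\rho-\sigma)(\sigma+sI)^{-1}\big)^2\Big]\dd s .
\end{align}

\section{Ordering of quantum $f$-divergences}

The following theorem is our main result.

\begin{theorem}\label{thm:main}
Let $g(x):=x^2f''(x)$.
\begin{enumerate}
\item The inequality $D_f(\rho\|\sigma)\le\overline D_f(\rho\|\sigma)$ holds for all full-rank states if and only if $g$ is convex. The reverse inequality holds for all full-rank states if and only if $g$ is concave. If either inequality fails, it fails in dimension three.
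\item If $g$ is strictly convex or strictly concave, then full-rank states satisfy $D_f(\rho\|\sigma)=\overline D_f(\rho\|\sigma)$ if and only if they commute.
\item If $f$ is convex, the inequalities in the first part extend to all states.
\end{enumerate}
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:main}}

Everything reduces to the single case $g(x)=(x-1)_+$. For positive definite $A,B$, define
\begin{align}
L(A,B):=\int_1^\infty\frac{\gamma-1}{\gamma^2}E_\gamma(A\|B)\dd\gamma,\qquad
\overline L(A,B):=\int_1^\infty\frac{\gamma-1}{\gamma^2}\overline E_\gamma(A\|B)\dd\gamma,
\end{align}
and let $\Delta(A,B):=\overline L(A,B)-L(A,B)$. Evaluating the second integral gives
\begin{align}\label{eq:Phi}
\overline L(A,B)=\sum_{i,j}W_{ij}\Phi(a_i,b_j),\qquad
\Phi(a,b):=\begin{cases}(a+b)\log\frac ab-2(a-b),&a>b,\\0,&a\le b.\end{cases}
\end{align}
The function $\Phi$ is continuously differentiable, and its gradient vanishes on $\{a\le b\}$. Neither $L$ nor $\overline L$ is symmetric, but their difference is.

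\begin{lemma}\label{lem:sym}
For positive definite $A,B$, we have $\Delta(A,B)=\Delta(B,A)$.
\end{lemma}
\begin{proof}
Subtract from~\eqref{eq:frenkel} the same identity with $A$ and $B$ exchanged. Since $\gamma^{-1}-\gamma^{-2}=(\gamma-1)/\gamma^2$, we obtain
\begin{align}
L(A,B)-L(B,A)=D(A\|B)-D(B\|A)-2\tr(A-B).
\end{align}
Equation~\eqref{eq:frenkel} also holds for $\overline E$, so $\overline L(A,B)-\overline L(B,A)$ has the same value.
\end{proof}

For $t>0$, let $A_t:=\sum_i\min\{a_i,t\}|u_i\rangle\langle u_i|$ be the matrix $A$ with its spectrum cut off at $t$, and define $B_t$ in the same way. The next identity is the heart of the proof.

\begin{proposition}\label{prop:key}
For positive definite $A,B$,
\begin{align}\label{eq:key}
\Delta(A,B)=\int_0^\infty\!\!\int_1^\infty\frac{\gamma-1}{\gamma}\Big(\tr\big[\{B>tI\}\{A_t>\gamma B_t\}\big]+\tr\big[\{A>tI\}\{B_t>\gamma A_t\}\big]\Big)\dd\gamma\dd t .
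\end{align}
In particular, $\Delta(A,B)\ge0$.
\end{proposition}
\begin{proof}
We first check that $L$ is differentiable at every positive definite pair $(X,Y)$. On a neighbourhood of this pair, the integrand vanishes for all $\gamma$ above a fixed bound and is Lipschitz uniformly in $\gamma$. The matrix $X-\gamma Y$ is invertible for all but finitely many $\gamma$, and for those $\gamma$ the integrand is differentiable at $(X,Y)$. Dominated convergence gives the claim, together with
\begin{align}\label{eq:dL}
\frac{\mathrm d}{\mathrm d\eta}L(X,Y+\eta Z)\Big|_{\eta=0}=-\int_1^\infty\frac{\gamma-1}{\gamma}\tr\big[Z\{X>\gamma Y\}\big]\dd\gamma .
\end{align}

Now set $\kappa(s,t):=\Delta(A_s,B_t)$. Cutting off the spectra does not change the eigenvectors, so
\begin{align}\label{eq:Lbar-st}
\overline L(A_s,B_t)=\sum_{i,j}W_{ij}\,\Phi\big(\min\{a_i,s\},\min\{b_j,t\}\big).
\end{align}
Fix a $t>0$ that is not an eigenvalue of $A$ or $B$. Then $\kappa$ is differentiable at $(t,t)$, and $\frac{\mathrm d}{\mathrm dt}B_t=\{B>tI\}$.

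We compute the partial derivative of $\kappa$ in its second argument. The contribution of~\eqref{eq:Lbar-st} is
\begin{align}
\sum_i\sum_{j:\,b_j>t}W_{ij}\,\partial_2\Phi\big(\min\{a_i,t\},t\big)=0,
\end{align}
because $\min\{a_i,t\}\le t$. Hence, by~\eqref{eq:dL},
\begin{align}\label{eq:d2}
\partial_2\kappa(t,t)=\int_1^\infty\frac{\gamma-1}{\gamma}\tr\big[\{B>tI\}\{A_t>\gamma B_t\}\big]\dd\gamma .
\end{align}
For the first argument we use Lemma~\ref{lem:sym} to write $\kappa(s,t)=\Delta(B_t,A_s)$. The same computation then gives
\begin{align}\label{eq:d1}
\partial_1\kappa(t,t)=\int_1^\infty\frac{\gamma-1}{\gamma}\tr\big[\{A>tI\}\{B_t>\gamma A_t\}\big]\dd\gamma .
\end{align}

The function $t\mapsto\kappa(t,t)$ is locally Lipschitz. For small $t$ we have $A_t=B_t=tI$, so it vanishes. For large $t$ it equals $\Delta(A,B)$. Integrating the sum of~\eqref{eq:d2} and~\eqref{eq:d1} proves~\eqref{eq:key}. The integrand is non-negative, since the trace of a product of two projections is.
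\end{proof}

We now define the kernel announced in the introduction by
\begin{align}
K_{\rho,\sigma}(x):=\Delta(\rho,x\sigma),\qquad x>0 .
\end{align}

\begin{proposition}\label{prop:kernel}
Let $\rho,\sigma$ be full-rank states. The function $K=K_{\rho,\sigma}$ is non-negative and twice continuously differentiable. It is supported in $[\min_{i,j}a_i/b_j,\max_{i,j}a_i/b_j]$, and it vanishes identically if and only if $\rho$ and $\sigma$ commute. For every $f$, with $g(x)=x^2f''(x)$,
\begin{align}\label{eq:remainder}
\overline D_f(\rho\|\sigma)-D_f(\rho\|\sigma)=\int_0^\infty g(x)K''(x)\dd x .
\end{align}
\end{proposition}
\begin{proof}
Non-negativity is Proposition~\ref{prop:key}. If $x\ge\max_{i,j}a_i/b_j$, then $L(\rho,x\sigma)$ and $\overline L(\rho,x\sigma)$ both vanish. If $x\le\min_{i,j}a_i/b_j$, then $\Delta(x\sigma,\rho)=0$ for the same reason, and $K(x)=0$ by Lemma~\ref{lem:sym}.

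Consider the continuous function $e(\gamma):=\overline E_\gamma(\rho\|\sigma)-E_\gamma(\rho\|\sigma)$. A change of variables gives
\begin{align}\label{eq:Kpp}
K(x)=\int_x^\infty\frac{\gamma-x}{\gamma^2}\,e(\gamma)\dd\gamma,\qquad\text{and hence}\qquad K''(x)=\frac{e(x)}{x^2}.
\end{align}
By~\eqref{eq:swap}, we have $\overline E_\gamma(\sigma\|\rho)-E_\gamma(\sigma\|\rho)=\gamma\,e(1/\gamma)$. Inserting this in~\eqref{eq:Df},
\begin{align}\label{eq:diff}
\overline D_f(\rho\|\sigma)-D_f(\rho\|\sigma)=\int_1^\infty\Big(f''(\gamma)e(\gamma)+\gamma^{-2}f''(\gamma^{-1})e(\gamma^{-1})\Big)\dd\gamma=\int_0^\infty f''(x)e(x)\dd x,
\end{align}
which is~\eqref{eq:remainder}.

Finally, take $f(x)=x^2-1$, so that $g(x)=2x^2$. We integrate by parts twice and evaluate~\eqref{eq:chi2} in the eigenbasis of $\sigma$:
\begin{align}
4\int_0^\infty K(x)\dd x=\overline H_2(\rho\|\sigma)-H_2(\rho\|\sigma)
=\sum_{j,k:\,b_j\ne b_k}|\langle v_j|\rho|v_k\rangle|^2\left(\frac{b_j+b_k}{2b_jb_k}-\frac{\log b_j-\log b_k}{b_j-b_k}\right).
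\end{align}
Each bracket is strictly positive, because the harmonic mean of two distinct numbers is smaller than their logarithmic mean. The sum therefore vanishes exactly when $\rho$ commutes with $\sigma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Replacing $f$ by $-f$ exchanges the convex and concave cases of the first two parts, so there we treat only the convex one.

\emph{Sufficiency and equality.} If $g$ is convex, its distributional second derivative is a positive measure $\mu$. Proposition~\ref{prop:kernel} gives
\begin{align}
\overline D_f(\rho\|\sigma)-D_f(\rho\|\sigma)=\int K_{\rho,\sigma}\dd\mu\ge0 .
\end{align}
If $g$ is strictly convex, then $\mu$ charges every open interval. Equality then holds exactly when $K_{\rho,\sigma}\equiv0$, that is, when the states commute.

\emph{Necessity.} Assume that $D_f\le\overline D_f$ for all full-rank states in dimension three. Take non-commuting full-rank qubit states $\rho_0,\sigma_0$, with kernel $K$ and function $e$ as in~\eqref{eq:Kpp}. For $s>0$ and small $\eta>0$, consider the states
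\begin{align}
\rho=\eta s\rho_0\oplus(1-\eta s),\qquad\sigma=\eta\sigma_0\oplus(1-\eta).
\end{align}
The one-dimensional block contributes equally to $E_\gamma$ and $\overline E_\gamma$, so $\overline E_\gamma(\rho\|\sigma)-E_\gamma(\rho\|\sigma)=\eta s\,e(\gamma/s)$. By~\eqref{eq:diff}, our assumption yields
\begin{align}\label{eq:nec}
\int_0^\infty g(sx)K''(x)\dd x\ge0\qquad\forall s>0 .
\end{align}
Define the average
\begin{align}
G(s):=\frac1c\int_0^\infty g(sx)\frac{K(x)}{x^2}\dd x,\qquad c:=\int_0^\infty\frac{K(x)}{x^2}\dd x>0 .
\end{align}
The left side of~\eqref{eq:nec} equals $cs^2G''(s)$. For smooth $g$ this is integration by parts, and for continuous $g$ it follows by locally uniform approximation. Hence $G$ is convex. Now let $\rho_0$ and $\sigma_0$ tend to $I/2$ through non-commuting pairs. The support of $K\ge0$ shrinks to $\{1\}$, so $G\to g$ pointwise, and $g$ is convex.

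\emph{Arbitrary states.} Let $f$ be convex. Apply the inequality to $\rho+\eta I$ and $\sigma+\eta I$, whose common normalization cancels. For $\gamma\ge1$,
\begin{align}
E_\gamma(\rho+\eta I\|\sigma+\eta I)=\tr\big(\rho-\gamma\sigma-(\gamma-1)\eta I\big)_+
\end{align}
increases to $E_\gamma(\rho\|\sigma)$ as $\eta\downarrow0$. The same is true for $\overline E_\gamma$, and with the states exchanged. Since $f''\ge0$, monotone convergence applies to~\eqref{eq:Df} on both sides.
\end{proof}

\subsection{Consequences}\label{sec:consequences}

For the Hellinger divergence we have $g(x)=\alpha x^\alpha$. This recovers the orderings of~\cite{BHT,LHC} with the Petz family and shows that they are strict for non-commuting full-rank states. For the Jensen--Shannon divergence, $g(x)=\frac{p(1-p)x}{1-p+px}$ is concave, so
\begin{align}\label{eq:JSorder}
\bJS_p(\rho\|\sigma)\le\JS_p(\rho\|\sigma).
\end{align}
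For the Le Cam divergence, $f(x)=\frac{(x-1)^2}{x+1}$, the function $g(x)=\frac{8x^2}{(x+1)^3}$ is neither convex nor concave. Its two quantum versions are therefore incomparable, although $f$ is operator convex and both satisfy data processing.

The theorem also gives a converse to Frenkel's formula.

\begin{corollary}
We have $D_f=\overline D_f$ on all full-rank states if and only if there are real $c_1,c_2$ such that $D_f(\rho\|\sigma)=c_1D(\rho\|\sigma)+c_2D(\sigma\|\rho)$ on all full-rank states.
\end{corollary}
\begin{proof}
Equality forces $g$ to be affine, say $g(x)=c_1x+c_2$. Then $f(x)=c_1x\log x-c_2\log x+c_3(x-1)$, and~\eqref{eq:frenkel} gives the stated form. Conversely, passing from $(\rho,\sigma)$ to $(P,Q)$ preserves both relative entropies.
\end{proof}

Data processing for Petz divergences is usually proved for operator convex $f$. For measurements and for state preparations, scalar conditions suffice.

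\begin{corollary}
Let $f$ be convex and let $\mathcal N$ be a channel. Then $\overline D_f(\mathcal N(\rho)\|\mathcal N(\sigma))\le\overline D_f(\rho\|\sigma)$ holds if $g$ is convex and the two outputs commute, and also if $g$ is concave and the two inputs commute.
\end{corollary}
\begin{proof}
In both cases,
$\overline D_f(\mathcal N(\rho)\|\mathcal N(\sigma))\le D_f(\mathcal N(\rho)\|\mathcal N(\sigma))\le D_f(\rho\|\sigma)\le\overline D_f(\rho\|\sigma)$.
The middle step is data processing. One outer step is Theorem~\ref{thm:main}, and the other is an equality for commuting states.
\end{proof}

Next, we compare the two standard quantum versions of the log-likelihood ratio. For full-rank states, let $Z$ have distribution function $z\mapsto1-\tr\rho\{\rho>e^z\sigma\}$. This is the information spectrum of Nagaoka and Hayashi~\cite{NH}. Let $\overline Z$ be $\log(P/Q)$ under $P$, which for $n$ copies is a sum of independent variables.

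\begin{corollary}
Let $k>2$ and $R$ be real. The inequality $\mathbb E(Z-R)_+^k\le\mathbb E(\overline Z-R)_+^k$ holds for all full-rank states if and only if $k\ge3$.
\end{corollary}
\begin{proof}
For convex $f$ we have $D_f(\rho\|\sigma)=\mathbb E[e^{-Z}f(e^Z)]$ by~\cite[Section 6]{LHC}. The same formula with $\overline Z$ gives $\overline D_f$. Take $f(x)=x(\log x-R)_+^k-x(-R)_+^k$. Then
\begin{align}
g(x)=x\,\psi(\log x-R),\qquad\psi(z):=kz_+^{k-1}+k(k-1)z_+^{k-2},
\end{align}
and $g'(x)=(\psi+\psi')(\log x-R)$ for $x\ne e^R$. For $k\ge3$ this is non-decreasing. For $k<3$ it tends to $+\infty$ as $x\downarrow e^R$, so $g$ is not convex.
\end{proof}

Lastly, take $A=I+\eta X$ and $B=I+\eta Y$ in Proposition~\ref{prop:key}, substitute $\gamma=1+\eta u$ in $L$ and $\overline L$, and let $\eta\downarrow0$. The terms of order $\eta^3$ give
\begin{align}
\tr(X-Y)_+^3\le\sum_{i,j}W_{ij}(x_i-y_j)_+^3 .
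\end{align}
On a compact interval, a function with convex second derivative is a limit of sums of a cubic polynomial and positive multiples of functions $(x-c)_+^3$. Cubic polynomials give equality, so we recover the inequality of Kumar and Meka~\cite{KM}.

\section{Ordering of quantum R\'enyi divergences}

Theorem~\ref{thm:main} bounds $Q_\alpha$ from above. For a lower bound we use the log-Euclidean quantity, see~\cite{MO},
\begin{align}
Q^\flat_\alpha(\rho\|\sigma):=\tr e^{\alpha\log\rho+(1-\alpha)\log\sigma}.
\end{align}

\begin{theorem}\label{thm:renyi}
For full-rank states $\rho,\sigma$ and $\alpha\in(0,1)\cup(1,\infty)$,
\begin{align}
Q^\flat_\alpha(\rho\|\sigma)\le Q_\alpha(\rho\|\sigma)\le\overline Q_\alpha(\rho\|\sigma).
\end{align}
\end{theorem}

For $\alpha<1$, Equations~\eqref{eq:swap} and~\eqref{eq:Df} give
\begin{align}\label{eq:Qerror}
Q_\alpha(\rho\|\sigma)=\alpha(1-\alpha)\int_0^\infty\gamma^{\alpha-2}\big(1-E_\gamma(\rho\|\sigma)\big)\dd\gamma
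=\alpha(1-\alpha)\int_0^1\frac{p_e(\rho,\sigma,p)}{p^{1+\alpha}(1-p)^{2-\alpha}}\dd p .
\end{align}
After rescaling, the case $\alpha=\frac12$ thus says that all Hermitian $X,Y$ satisfy
\begin{align}
\tr e^{X+Y}\le\frac14\int_0^\infty\gamma^{-\frac32}\min_{0\le T\le I}\Big(\tr e^{2X}(I-T)+\gamma\tr e^{2Y}T\Big)\dd\gamma\le\tr e^Xe^Y .
\end{align}
For $\alpha=2$, by~\eqref{eq:chi2}, the lower bound is Lieb's triple matrix inequality~\cite{Lieb} with two equal matrices.

\subsection{Proof of Theorem~\ref{thm:renyi}}

We replace three quantum states by three classical densities. The construction is the composition of trade-off functions that Dong, Roth and Su~\cite{DRS} use for group privacy, and it is closely related to the triangle inequality for $E_\gamma$ in~\cite{HRF}. We write $\mathbf 1$ for the uniform density on $[0,1]$.

\begin{lemma}\label{lem:three}
Let $\rho,\sigma$ be states and let $\tau$ be a full-rank state. There are bounded probability densities $r,s$ on $[0,1]$ such that, for all $\gamma>0$,
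\begin{align}\label{eq:three}
E_\gamma(\rho\|\tau)=E_\gamma(r\|\mathbf 1),\qquad E_\gamma(\sigma\|\tau)=E_\gamma(s\|\mathbf 1),\qquad E_\gamma(\rho\|\sigma)\le E_\gamma(r\|s).
\end{align}
The same relations hold for $D_f$ with $f$ convex, in either order of the arguments. If $\rho,\sigma$ have full rank, then $r,s$ are bounded away from zero.
\end{lemma}
\begin{proof}
For $u\in[0,1]$, define
\begin{align}
R_\rho(u):=\max\{\tr\rho T:\ 0\le T\le I,\ \tr\tau T=u\}.
\end{align}
This function is concave, with $R_\rho(0)=0$ and $R_\rho(1)=1$. Choose $0\le m\le M$ with $m\tau\le\rho\le M\tau$. Then $R_\rho(u)\le Mu$ and $1-R_\rho(u)\ge m(1-u)$, so by concavity all slopes of $R_\rho$ lie in $[m,M]$. Hence $r:=R_\rho'$ is a non-increasing probability density with values in $[m,M]$, and
\begin{align}
E_\gamma(\rho\|\tau)=\max_u\big(R_\rho(u)-\gamma u\big)=\int_0^1(r(u)-\gamma)_+\dd u .
\end{align}
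Set $s(u):=R_\sigma'(1-u)$, for which the second equality in~\eqref{eq:three} follows in the same way.

Now take any $0\le T\le I$ and let $u=\tr\tau T$. We have $\tr\rho T\le\int_0^ur$. Considering $I-T$, we also have $\tr\sigma T\ge1-R_\sigma(1-u)=\int_0^us$. Therefore $\tr(\rho-\gamma\sigma)T\le\int_0^1(r-\gamma s)_+$, which is the inequality in~\eqref{eq:three}. The claims about $D_f$ follow from~\eqref{eq:swap} and~\eqref{eq:Df}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:renyi}]
The upper bound is the case $g(x)=\alpha x^\alpha$ of Theorem~\ref{thm:main}. For the lower bound, let $\tau:=e^{\alpha\log\rho+(1-\alpha)\log\sigma}/Q^\flat_\alpha(\rho\|\sigma)$. A direct computation gives
\begin{align}\label{eq:gibbs}
\log Q^\flat_\alpha(\rho\|\sigma)=-\alpha D(\tau\|\rho)+(\alpha-1)D(\tau\|\sigma).
\end{align}
For densities $r,s,t$ bounded away from zero and infinity, Jensen's inequality gives
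\begin{align}\label{eq:jensen}
\log\int_0^1r^\alpha s^{1-\alpha}\ge\int_0^1t\log\frac{r^\alpha s^{1-\alpha}}{t}=-\alpha D(t\|r)+(\alpha-1)D(t\|s).
\end{align}
By~\eqref{eq:frenkel}, Lemma~\ref{lem:three} applies to the relative entropy as well as to $H_\alpha$.

Let $\alpha<1$, and take $r,s$ from the lemma. Then $D(\tau\|\rho)=D(\mathbf 1\|r)$ and $D(\tau\|\sigma)=D(\mathbf 1\|s)$. Moreover, $H_\alpha(\rho\|\sigma)\le H_\alpha(r\|s)$, which means that $Q_\alpha(\rho\|\sigma)\ge\int r^\alpha s^{1-\alpha}$. The claim follows from~\eqref{eq:gibbs} and~\eqref{eq:jensen} with $t=\mathbf 1$.

Let $\alpha>1$, and apply the lemma with the roles of $\rho$ and $\tau$ exchanged. This gives densities $t,s$ with
\begin{align}
Q_\alpha(\rho\|\sigma)=\int_0^1s^{1-\alpha},\qquad D(\tau\|\rho)=D(t\|\mathbf 1),\qquad D(\tau\|\sigma)\le D(t\|s).
\end{align}
The claim follows from~\eqref{eq:gibbs} and~\eqref{eq:jensen} with $r=\mathbf 1$.
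\end{proof}

Lemma~\ref{lem:three} transfers other triangle inequalities too. The square roots of $H_{1/2}$ and $\JS_{1/2}$ are metrics on probability densities, the latter by~\cite{ES}. By the lemma and continuity, they are metrics on quantum states. For $\JS_{1/2}$ this is a short proof of a theorem of Virosztek~\cite{Virosztek} and Sra~\cite{Sra}.

\subsection{Optimality of the two bounds}

The quantities $Q_{\alpha,z}(\rho\|\sigma):=\tr\big(\sigma^{\frac{1-\alpha}{2z}}\rho^{\frac\alpha z}\sigma^{\frac{1-\alpha}{2z}}\big)^z$ of~\cite{AD} interpolate between $\overline Q_\alpha$ at $z=1$ and $Q_\alpha^\flat$ as $z\to\infty$. For $\alpha<1$, neither end of Theorem~\ref{thm:renyi} can be moved along this family.

\begin{proposition}
For $\alpha\in(0,1)$ and $z\in(1,\infty)$, the difference $Q_\alpha-Q_{\alpha,z}$ takes both signs.
\end{proposition}
\begin{proof}
Both quantities are continuous in the states, so we may use pure states. If their squared overlap is $F$, then $Q_{\alpha,z}=F^z$ and
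\begin{align}
1-E_\gamma=\frac12\Big(1+\gamma-\sqrt{(1+\gamma)^2-4\gamma F}\Big)\ge\frac{\gamma F}{1+\gamma}.
\end{align}
By~\eqref{eq:Qerror}, the ratio $Q_\alpha/F$ is bounded away from zero, so $Q_\alpha>F^z$ for small $F$. As $F\to1$, we have $E_\gamma/(1-F)\to\gamma/(\gamma-1)$ for every $\gamma>1$. This limit is not integrable near $\gamma=1$, so Fatou's lemma in~\eqref{eq:Df} gives $(1-Q_\alpha)/(1-F)\to\infty$. Hence $Q_\alpha<F^z$ for $F$ close to one.
\end{proof}

\section{Sample complexity of hypothesis testing}

We now determine how much is lost when the sample complexity is estimated with hockey-stick divergences. As in~\cite{PJL,CHR}, we work in the regime $\delta=p/4$. We need a reverse of~\eqref{eq:JSorder}, whose proof is given in Appendix~\ref{app:reverse}.

\begin{lemma}\label{lem:reverse}
For states $\rho\ne\sigma$ and $p\in(0,\frac12]$,
\begin{align}
\JS_p(\rho\|\sigma)\le\bJS_p(\rho\|\sigma)\left(\frac{10}3+48\log\Big(1+\frac{p}{6\,\bJS_p(\rho\|\sigma)}\Big)\right).
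\end{align}
\end{lemma}

\begin{theorem}\label{thm:SC}
Let $\rho\ne\sigma$ be states, $p\in(0,\frac12]$ and $\SC=\SC(\rho,\sigma,p,p/4)$. Then
\begin{align}\label{eq:SC1}
\frac13\,\frac{p\log p^{-1}}{\bJS_p(\rho\|\sigma)}\le\SC\le10\,\frac{p\log p^{-1}}{\bJS_p(\rho\|\sigma)}
\end{align}
and
\begin{align}\label{eq:SC2}
\bJS_p(\rho\|\sigma)\le\JS_p(\rho\|\sigma)\le53\,\bJS_p(\rho\|\sigma)\log(1+\SC).
\end{align}
\end{theorem}
\begin{proof}
Write $N:=p\log p^{-1}/\bJS_p(\rho\|\sigma)$.

For the lower bound in~\eqref{eq:SC1}, we use that the quantum error is at least half the error for the Nussbaum--Szko{\l}a distributions~\cite{NS,ANSV}. Thus $\SC$ samples distinguish $P$ from $Q$ with error at most $p/2$. Fano's inequality and subadditivity of the mutual information give
\begin{align}
\SC\,\bJS_p(\rho\|\sigma)\ge h(p)-h(p/2)=\int_{p/2}^p\log\frac{1-u}{u}\dd u\ge\frac p2\log\frac{5}{6p}\ge\frac p3\log\frac1p .
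\end{align}
In the second inequality we evaluated the convex integrand at the midpoint $3p/4$. In the last we used $\log\frac65\le\frac13\log2$.

For the upper bound, let $\lambda=\frac{\log2}{2\log p^{-1}}$. The inequality of~\cite{ACM} gives
\begin{align}
p_e(\rho^{\otimes n},\sigma^{\otimes n},p)\le p^{1-\lambda}(1-p)^\lambda\,\overline Q_{1-\lambda}(\rho\|\sigma)^n\le\sqrt2\,p\,e^{-n\lambda\overline H_{1-\lambda}(\rho\|\sigma)} .
\end{align}
This is at most $p/4$ once $n\ge5\log p^{-1}/\overline H_{1-\lambda}(\rho\|\sigma)$. By~\cite[Corollary 3.9]{CHR}, applied to $P$ and $Q$, we have $\bJS_p\le\sqrt2\,p\,\overline H_{1-\lambda}$. Hence $\SC\le5\sqrt2N+1$. Since $\bJS_p\le h(p)\le2p\log p^{-1}$, we have $N\ge\frac12$, and so $\SC\le10N$.

The first inequality in~\eqref{eq:SC2} is~\eqref{eq:JSorder}. For the second,~\eqref{eq:SC1} gives $p/(6\,\bJS_p)\le\SC/(2\log2)\le\SC$. We conclude by Lemma~\ref{lem:reverse} and $\frac{10}3\le5\log2\le5\log(1+\SC)$.
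\end{proof}

The constants are universal, so the theorem can be applied to the outputs of a channel $\mathcal A$ and optimized over any class of channels. In particular, the locally private sample complexity of~\cite{CHR} at $\delta=p/4$ is given by~\eqref{eq:SC1}, with the denominator replaced by the supremum of $\bJS_p(\mathcal A(\rho)\|\mathcal A(\sigma))$ over all $\epsilon$-locally private $\mathcal A$.

Our last result shows that the logarithm in~\eqref{eq:SC2} is needed, and that it cannot be avoided by choosing another hockey-stick divergence.

\begin{proposition}
Let $p=\frac12$ and $\delta=\frac18$, and let $\rho,\sigma$ be pure qubit states whose vectors have inner product $1-2\eta$. As $\eta\downarrow0$, their sample complexity is $\SC=\Theta(1/\eta)$, and $\JS_{1/2}/\bJS_{1/2}=\Theta(\log\SC)$. Moreover, there is a pair of classical densities that has the same single-copy error probability as $\rho,\sigma$ for every prior, but sample complexity $\Theta(\SC/\log\SC)$.
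\end{proposition}
\begin{proof}
The state $\tau=\frac12(\rho+\sigma)$ has eigenvalues $\eta$ and $1-\eta$, so $\JS_{1/2}=h(\eta)$. With $F=(1-2\eta)^2$, the Nussbaum--Szko{\l}a distributions are $(F,1-F,0)$ and $(F,0,1-F)$. Hence $\bJS_{1/2}=4\eta(1-\eta)\log2$, and the first two claims follow from~\eqref{eq:SC1}.

Let $r$ be the density that Lemma~\ref{lem:three} assigns to $\rho$ relative to $\tau$. Since $\rho\le2\tau$, we have $r\le2$, so $2-r$ is a density too. For every $\gamma>0$,
\begin{align}
E_\gamma(\rho\|\sigma)=\tr\big((1+\gamma)\rho-2\gamma\tau\big)_+=\int_0^1\big((1+\gamma)r-2\gamma\big)_+=E_\gamma(r\|2-r).
\end{align}
The pair $(r,2-r)$ thus has the same error probabilities as $(\rho,\sigma)$, and the same Jensen--Shannon divergence $h(\eta)$. The proof of~\eqref{eq:SC1} applies equally to classical densities, and gives the sample complexity $\Theta(1/h(\eta))$.
\end{proof}

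\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:reverse}}\label{app:reverse}

\begin{proof}
We compare both divergences with the quantities
\begin{align}
\Lambda_s:=\sum_{i,j}W_{ij}\frac{(a_i-b_j)^2}{a_i+sb_j},\qquad s>0,
\end{align}
where terms with $a_i=b_j=0$ are omitted. We write $\Lambda:=\Lambda_1$, which is positive and symmetric in the two states.

\emph{The Petz divergence.} Let $m=(1-p)/p\ge1$. The second derivative of $(x-1)^2/(x+s)$ is $2(1+s)^2/(x+s)^3$, and~\eqref{eq:JSgen} can be written as
\begin{align}
f''(x)=\frac{pm}{x(x+m)}=2p\int_0^\infty\frac{\min\{s,m\}}{(x+s)^3}\dd s .
\end{align}
Adding a multiple of $x-1$ to $f$ does not change the divergence. Therefore
\begin{align}\label{eq:JSrep}
\bJS_p(\rho\|\sigma)=p\int_0^\infty\frac{\min\{s,m\}}{(1+s)^2}\Lambda_s\dd s\ge p\Lambda\int_0^1\frac{s\dd s}{(1+s)^2}\ge\frac{p\Lambda}6 .
\end{align}

\emph{The hockey-stick divergences.} Let $\mu,\nu>0$, $\gamma=1+\mu+\nu$ and $T=\{\rho>\gamma\sigma\}$. Following~\cite{NS}, we expand $T$ in both eigenbases and set $T_{ij}=\langle u_i|T|v_j\rangle$. Since $T$ is a projection,
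\begin{align}
\tr\rho T=\sum_{i,j}a_i|T_{ij}|^2,\qquad\tr\sigma T=\sum_{i,j}b_j|T_{ij}|^2,\qquad\tr(\rho-\sigma)T=\sum_{i,j}(a_i-b_j)\langle u_i|v_j\rangle\overline{T_{ij}} .
\end{align}
Maximizing over each $|T_{ij}|$ separately gives
\begin{align}
E_\gamma(\rho\|\sigma)=(1+\mu)\tr(\rho-\sigma)T-\mu\tr\rho T-\nu\tr\sigma T\le\frac{(1+\mu)^2}{4}\sum_{i,j}W_{ij}\frac{(a_i-b_j)^2}{\mu a_i+\nu b_j}.
\end{align}
The choices $(\mu,\nu)=(1,s)$ and $\mu=\nu=t/2$ yield
\begin{align}\label{eq:Ebounds}
E_{s+2}(\rho\|\sigma)\le\Lambda_s\quad(s>0),\qquad E_{1+t}(\rho\|\sigma)\le\frac{2\Lambda}t\quad(0<t\le2).
\end{align}
The second bound also holds with the states exchanged.

\emph{Integration.} We split~\eqref{eq:Df} at $\gamma=3$. Its two weights satisfy $f''(\gamma)\le p/\gamma$ and $\gamma^{-3}f''(\gamma^{-1})\le p/\gamma^2$. Since also $E_\gamma\le1$, the interval $[1,3]$ contributes at most
\begin{align}
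2p\int_0^2\min\Big\{1,\frac{2\Lambda}t\Big\}\dd t\le2p\int_0^2\frac{4\Lambda}{t+2\Lambda}\dd t=8p\Lambda\log\Big(1+\frac1\Lambda\Big).
\end{align}
On $[3,\infty)$ we have $E_\gamma(\sigma\|\rho)\le E_3(\sigma\|\rho)\le\Lambda$, so the second term of~\eqref{eq:Df} contributes at most $p\Lambda/3$. For the first term, write $\gamma=s+2$ with $s\ge1$ and note that
\begin{align}
f''(s+2)\le p\min\Big\{\frac1{s+2},\frac m{(s+2)^2}\Big\}\le\frac43\,\frac{p\min\{s,m\}}{(1+s)^2}.
\end{align}
By~\eqref{eq:JSrep} and~\eqref{eq:Ebounds}, this term contributes at most $\frac43\bJS_p$. Altogether,
\begin{align}
\JS_p\le\frac43\bJS_p+\frac{p\Lambda}3+8p\Lambda\log\Big(1+\frac1\Lambda\Big).
\end{align}
The right side is increasing in $\Lambda$. Inserting $\Lambda\le6\,\bJS_p/p$ from~\eqref{eq:JSrep} proves the lemma.
\end{proof}

\end{document}
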